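# Confounded Offline Reinforcement Learning with Too Few Instruments: Exact List Sizes and Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables (IVs) allow offline reinforcement learning from confounded data, provided that they satisfy a rank condition. We ask what remains when this condition fails in the confounded Markov decision process of Liao et al. (2024), whose confounder is additive and Gaussian. With $K$ actions and a first stage of rank $r$, we show that the data determine the transition function at each state up to at most $(K+1-\max\{r,2\})!$ candidates, and that this number is attained. In particular, at most $(K-1)!$ candidates remain when there is no instrument. We then study learners that return a list of policies. For aggregated states, we find the exact list size needed for consistency and the exact list size needed for a polynomial rate. The two sizes agree when the instrument is relevant. Without an instrument they are $(K-1)!$ and $K!$ per aggregated state, and between them the minimax suboptimality from $T$ samples is of order $1/\sqrt{\log T}$.

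## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from records of past decisions. If those decisions used information that was not recorded, regressing the next state on the current state and action gives the wrong dynamics. Liao et al. (2024) address this problem with a confounded Markov decision process with instrumental variables (CMDP-IV). They recover the dynamics from a conditional moment restriction and then plan in the estimated model.

Their guarantee requires a rank condition. If $K$ actions have unrelated effects at a state, the instrument must take at least $K$ values. Otherwise the moment restriction has an affine space of solutions.

**Example 1 (Three doses).** A physician chooses a low, medium or high dose after seeing unrecorded signs of the patient's condition. A binary indicator of prescribing preference supplies two equations for three unknown effects. If the indicator is unavailable, only one equation remains.

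The CMDP-IV model contains more information than this count suggests. Its confounder is Gaussian and independent of the state and the instrument. Liao et al. use the Gaussian law for planning, but identify the dynamics through the conditional mean alone. We ask

> *What do the data of a CMDP-IV reveal about the optimal policy when the instrument has too few levels, or when there is no instrument at all?*

They reveal a finite list, however the behavior policy uses the confounder. Let $r\in\{1,\dots,K\}$ be the rank of the first stage, where $r=1$ includes the case of no instrument. Define

$$
m=K+1-\max\{r,2\},\qquad N_{\rm id}=m!,\qquad N_{\rm poly}=(K+1-r)!. \tag{1}
$$

We make three contributions. First, for an arbitrary transition function, at most $N_{\rm id}$ values at each state are compatible with the data. This bound is attained for every $K$ and $r$. Second, we give a list version of value iteration. With $S$ aggregated states, it is consistent using $N_{\rm id}^S$ policies and converges polynomially using $N_{\rm poly}^S$ policies. Third, we prove that both list sizes are exact. Between them the minimax rate is $1/\sqrt{\log T}$.

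In Example 1, at most two candidates per state survive, with or without the binary instrument. Without it, finding them to accuracy $\zeta$ takes $\exp(\Theta(\zeta^{-2}))$ samples in the worst case, while a list of six takes polynomially many. With it, a list of two takes polynomially many.

### 1.1 Related Work

**RL with instruments.** Liao et al. (2024), Fu et al. (2022) and Xu et al. (2023) give conditions under which instruments point identify dynamics or policy values. Chen and Zhang (2023) work with interval bounds. We keep the model of Liao et al. and remove the rank condition.

**Identification from independence.** Full independence between instrument and error can identify more than mean independence (Dunker et al., 2014; Holovchak et al., 2025). The closest work is Loh (2019). For a $K$-valued treatment and an independent binary instrument that changes the probability of every nonempty proper set of treatments, Loh bounds the identified set by $K!$ using Bézout's theorem. Loh also proves generic point identification and gives estimators. The idea of applying Bézout's theorem to higher moments comes from there; see also Tsakiris et al. (2020). Loh does not assume a known error law, so neither setting contains the other. In the Gaussian setting we obtain the exact count at every rank, including irrelevant instruments, together with minimax results for lists. Qin and Karmakar (2023) use outside knowledge of a variance to identify a binary treatment effect up to two points.

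**Walks that preserve a Gaussian.** Two compatible transition functions give a coupling of two Gaussians whose difference takes finitely many values. Liu, Sah and Sawhney (2022) construct such a coupling with steps $0,\pm1$ and note a parity obstruction for steps $\pm1$. Uniqueness at $K=2$ is a form of their obstruction, and their walk shows that uniqueness fails at $K=3$. We claim neither fact as new. Our logarithmic lower bound uses a theta series related to theirs. Our upper bound uses a variant of Ritt's (1929) theorem on entire quotients of exponential sums.

**List learning.** Judging a learner by the best entry of a list is standard in robust estimation (Charikar et al., 2017). Here the ambiguity comes from confounding.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\sigma_r(\cdot)$ for the $r$-th largest singular value. The standard normal density and distribution function are $\gamma$ and $\Phi$. For $f=(f_1,\dots,f_K)$ with scalar or vector entries, let $\|f\|=\max_a\|f_a\|_2$. The separation of a finite sequence is $\operatorname{sep}(f^0,\dots,f^N)=\min_{i\ne j}\|f^i-f^j\|$. Positive constants $c,C$ may change from line to line.

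## 2 Problem Setup

### 2.1 CMDP-IV

The state space is $\mathbb R^d$, the action space is $[K]$ with $K\ge2$, and the horizon is $H\ge2$. The rewards $R_h(x,a)\in[0,1]$ are known, and the transition function $F^*$ is unknown. The confounders $\varepsilon_h$ are Gaussian with known covariance $\sigma^2I_d$. We rescale the states so that $\sigma=1$.

**Evaluation setting.** A policy $\pi$ generates $a_h\sim\pi_h(\cdot\mid x_h)$ and $x_{h+1}=F^*(x_h,a_h)+\varepsilon_h$. Let $V_1^\pi(x)$ be its expected total reward from $x_1=x$, and let $V_1^*=\sup_\pi V_1^\pi$. Its suboptimality is

$$
\operatorname{SubOpt}(\pi)=\sup_x\{V_1^*(x)-V_1^\pi(x)\}.
$$

**Observation setting.** The initial state, the i.i.d. instruments $z_h$ and the confounders are mutually independent. An unknown behavior policy generates

$$
a_h\sim\pi_{b,h}(\cdot\mid x_h,z_h,\varepsilon_h),\qquad x_{h+1}=F^*(x_h,a_h)+\varepsilon_h .
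$$

Let $(X,A,Z,X')$ have the law of $(x_h,a_h,z_h,x_{h+1})$ averaged over $h\in[H]$. Then

$$
\varepsilon=X'-F^*(X,A)\ \text{ is } \mathcal N(0,I_d) \text{ and independent of } (X,Z). \tag{2}
$$

As in Liao et al. (2024), the data are $T$ i.i.d. copies of $(X,A,Z,X')$. A function $F$ is *compatible* if some CMDP-IV with transition function $F$ gives this tuple the same law.

### 2.2 Features and the First Stage

Let $\psi=(\psi_1,\dots,\psi_{d_\psi})$ be known features of the instrument, with $\psi_1\equiv1$ and $|\psi_i|\le1$. Having no instrument corresponds to $d_\psi=1$. Our finite-sample results use the following case of the linear representation $F^*=W^*\phi$. Our identification result does not need it.

**Assumption 1 (Aggregated states).** There is a known partition of $\mathbb R^d$ into cells $\mathcal X_1,\dots,\mathcal X_S$ such that $F^*(x,a)=f^*_{s,a}$ for $x\in\mathcal X_s$. Each $f_s^*$ lies in $\mathcal F=\{f\in(\mathbb R^d)^K:\|f\|\le B\}$.

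The *first stage* in cell $s$ is the $d_\psi\times K$ matrix

$$
(\Omega_s)_{ia}=\mathbb E[\psi_i(Z)\mathbf 1\{X\in\mathcal X_s,A=a\}].
$$

The usual moment restriction says that $\sum_a(\Omega_s)_{ia}(f_a-f^*_{s,a})=0$ for all $i$. If $\Omega_s$ has rank $r$, its solutions form an affine space of dimension $d(K-r)$. The rank condition of Liao et al., with the cell included among the instruments, is $r=K$.

## 3 List Value Iteration

### 3.1 An Exponential Moment Restriction

Fix a cell $s$, an index $i$ and a unit vector $u\in\mathbb R^d$. For $t\in\mathbb C$, define

$$
\Psi_{s,i,u}(f,t)=\mathbb E\Big[\mathbf 1\{X\in\mathcal X_s\}\,\psi_i(Z)\big(e^{t\,u\cdot(X'-f_A)-t^2/2}-1\big)\Big],
$$

$$
g_a(t)=\mathbb E\Big[\mathbf 1\{X\in\mathcal X_s,A=a\}\,\psi_i(Z)\,e^{t\,u\cdot\varepsilon-t^2/2}\Big].
$$

**Proposition 1.** *Let Assumption 1 hold. The functions $g_a$ are entire and real on $\mathbb R$, and their sum is constant. They satisfy $g_a(0)=(\Omega_s)_{ia}$ and $|g_a(t)|\le e^{(\operatorname{Im}t)^2/2}$. With $\delta_a=u\cdot(f^*_{s,a}-f_a)$,*

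$$
\Psi_{s,i,u}(f,t)=\sum_{a=1}^K g_a(t)\,(e^{t\delta_a}-1). \tag{3}
$$

Thus $\Psi_{s,i,u}(f_s^*,\cdot)\equiv0$. The derivative at $t=0$ gives the usual moment restriction. We use the restriction on a slowly growing complex disc.

### 3.2 Algorithm

Fix $\kappa\in(0,1/2)$, and set $\beta=1/2-\kappa$ and $\Lambda=(\beta/4)\sqrt{\log T}$. Let $\mathcal U$ consist of the unit vectors in the directions $(1,j,\dots,j^{d-1})$ for $1\le j\le d(K!+1)^2$. Let $\widehat\Psi$ be the sample version of $\Psi$.

**Algorithm 1 (List Value Iteration with $N$ candidates per cell).**

**Phase 1 (Estimation).** For each cell $s$:

1. Form the compact set
$$
\mathcal C_s=\big\{f\in\mathcal F:\ |\widehat\Psi_{s,i,u}(f,t)|\le T^{-\kappa}\ \text{ for all } i,\ u\in\mathcal U,\ |t|\le\Lambda\big\}.
$$
If it is empty, replace it by $\mathcal F$.
2. Choose $f_s^1\in\mathcal C_s$. For $j=2,\dots,N$, choose $f_s^j\in\mathcal C_s$ farthest from $\{f_s^1,\dots,f_s^{j-1}\}$. Break all ties lexicographically.

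**Phase 2 (Value iteration).** Each choice of one candidate per cell defines a transition function. Run value iteration for each choice, and output the $N^S$ greedy policies.

The estimation steps use neither the rank nor the strength of the instrument.

## 4 Theory

### 4.1 Parametric Case

**Assumption 2 (Overlap and rank).** For all $s$ and $a$, we have $\mathbb P(X\in\mathcal X_s,A=a)\ge\mu$ and $\sigma_r(\Omega_s)\ge\mu$, where $\mu>0$.

For $r=1$, the second condition follows from the first. Define the minimax suboptimality of a list of $L$ policies by

$$
\mathcal E_T(L)=\inf_{\widehat\pi^1,\dots,\widehat\pi^L}\ \sup\ \mathbb E\Big[\min_{l\in[L]}\operatorname{SubOpt}(\widehat\pi^l)\Big].
$$

The supremum is over all instances satisfying Assumptions 1 and 2. The learner receives the data, the cells, the rewards and $\psi$.

**Theorem 2 (Parametric case).** *Let $1\le r\le\min\{K,d_\psi\}$, $B\ge1$ and $\mu\le\mu_0$, where $\mu_0>0$ depends only on $K,S,H$. Fix $L\ge1$ and $\kappa\in(0,1/2)$. With the notation (1), the following hold for all sufficiently large $T$.*

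*(i) If $L<N_{\rm id}^S$, then $\mathcal E_T(L)\ge c$.*

*(ii) If $N_{\rm id}^S\le L<N_{\rm poly}^S$, which is possible exactly when $r=1$, then*

$$
\frac{c}{\sqrt{\log T}}\le\mathcal E_T(L)\le\frac{CH^{3/2}}{\sqrt{\log T}}.
$$

*(iii) If $L\ge N_{\rm poly}^S$, then*

$$
c\,T^{-1/(2m)}\le\mathcal E_T(L)\le CH^{3/2}\,T^{-\kappa/N_{\rm poly}}.
$$

*Algorithm 1 attains the upper bounds with $N=N_{\rm id}$ and $N=N_{\rm poly}$, respectively, for every $B,\mu>0$. The constant $C$ depends on $K,S,d,d_\psi,B,\mu,\kappa$, and $c$ depends on $K,S,H,L$.*

Appendix A sketches the proof, and Appendices B–D give the details. For $K=4$, the thresholds per cell are as follows.

| First-stage rank $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Dimension left by the usual moment restriction | $3d$ | $2d$ | $d$ | $0$ |
| Candidates needed for consistency | 6 | 6 | 2 | 1 |
| Candidates needed for a polynomial rate | 24 | 6 | 2 | 1 |

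**Remark 3 (The value of an instrument).** Passing from $r=1$ to $r=2$ does not reduce the worst-case ambiguity. It reduces the sample complexity of the shortest consistent list from exponential to polynomial in the inverse accuracy. Each further increase in rank shortens the list.

**Remark 4 (The polynomial exponent).** If $r\ge\max\{2,K-1\}$, the exponents in (iii) agree as $\kappa\uparrow1/2$. The optimal exponent is then $1/2$ at full rank and $1/4$ when the rank is short by one. We do not determine the exponent in the remaining cases.

### 4.2 Nonparametric Case

Now let $F^*$ be any measurable function. Define $\Omega(x)_{ia}=\mathbb E[\psi_i(Z)\mathbf 1\{A=a\}\mid X=x]$.

**Theorem 5 (Nonparametric case).** *Suppose that, for almost every $x$, every action has positive conditional probability and $\operatorname{rank}\Omega(x)\ge r$.*

*(i) The observed law determines sets $\mathcal L(x)$, of size at most $N_{\rm id}$ for almost every $x$, such that every compatible $F$ satisfies $F(x,\cdot)\in\mathcal L(x)$ almost everywhere.*

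*(ii) For every $K$ and $r$, there is an instance with $N_{\rm id}$ compatible functions that are pairwise different at every state.*

*(iii) If $\phi(x,a)\in\mathbb R^{d_\phi}$ is bounded and $\mathbb E[\phi(X,A)\phi(X,A)^\top]$ is nonsingular, then $W\phi$ is compatible for at most $N_{\rm id}^{d_\phi}$ matrices $W$.*

**Remark 6 (The role of the Gaussian law).** The reduction from $K!$ to $(K-1)!$ at $r=1$ does not hold for every known noise law. Appendix B.3 constructs log-concave densities, arbitrarily close to $\gamma$, for which $K!$ candidates give identical observations. These densities are the source of the logarithmic rate.

## 5 Conclusion and Discussions

With finitely many actions, failure of the rank condition in a CMDP-IV leaves a finite ambiguity at each state. We determined its largest possible size and the exact list sizes at which consistent and polynomial-rate policy learning become possible.

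The finite-sample results are limited to aggregated states. Their constants come from compactness arguments, and we make no claim of computational efficiency. The exact exponent in Theorem 2(iii) remains open outside the cases of Remark 4.

## Appendix A. Proof Sketch

The upper bounds rest on two lemmas. Each says that (3) cannot have many well-separated approximate solutions.

**Lemma 7 (Counting).** *Let $\Omega\in\mathbb R^{n\times K}$ have all entries of its first row at least $\mu>0$, and let $\sigma_r(\Omega)\ge\mu$. For $i\in[n]$ and $k\in[K]$, let*

$$
P_{ik}(\delta)=\sum_a\Omega_{ia}\delta_a^k+(\text{terms of degree less than }k)
$$

*be real polynomials with all coefficients in $[-M,M]$. Set $N=(K+1-r)!$. If $\delta^0,\dots,\delta^N\in[-M,M]^K$ satisfy $|P_{ik}(\delta^j)|\le\eta$ for all $i,j,k$, then*

$$
\operatorname{sep}(\delta^0,\dots,\delta^N)^N\le C\eta,\qquad C=C(K,n,\mu,M).
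$$

**Lemma 8 (Gaussian rigidity).** *Let $g_1,\dots,g_K$ be entire and real on $\mathbb R$, with constant sum, $g_a(0)\ge\mu>0$ and $|g_a(t)|\le e^{(\operatorname{Im}t)^2/2}$. Set $N=(K-1)!$. If $\Lambda\ge1$ and $\delta^0,\dots,\delta^N\in[-M,M]^K$ satisfy*

$$
\Big|\sum_ag_a(t)(e^{t\delta_a^j}-1)\Big|\le e^{-\Lambda}\qquad\text{for all } j \text{ and } |t|\le\Lambda, \tag{4}
$$

*then $\operatorname{sep}(\delta^0,\dots,\delta^N)\le C/\Lambda$, where $C=C(K,\mu,M)$.*

For Lemma 7, positivity lets us split the actions into at least $r$ blocks and arrange the equations in block triangular form. A block of size $k$ contributes a factor $k!$.

For Lemma 8, consider the matrix $(e^{t\delta^j_a})_{j,a}$. A relation among its columns would act as a second instrument, and Lemma 7 would then allow only $(K-1)!$ solutions. If there is no such relation, Cramer's rule expresses each $g_a$ as a quotient of exponential sums. An entire quotient of this kind that is bounded on $\mathbb R$ is constant, and constant $g_a$ force $\delta=0$.

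The lower bounds come from behavior policies that cut part of the Gaussian into translates of one density. Permuting the translates changes the dynamics and preserves the observations.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

The variable $u\cdot\varepsilon$ is standard normal. Hence $g_a$ is entire and real on $\mathbb R$, and

$$
|g_a(t)|\le\mathbb E|e^{t\,u\cdot\varepsilon-t^2/2}|=e^{(\operatorname{Im}t)^2/2}.
$$

By (2), $\sum_ag_a(t)=\mathbb E[\mathbf 1\{X\in\mathcal X_s\}\psi_i(Z)]$ for every $t$. On the event $\{X\in\mathcal X_s,A=a\}$ we have $u\cdot(X'-f_a)=u\cdot\varepsilon+\delta_a$. This gives (3). ∎

We will use the derivatives of (3) at zero. If $g_a(t)=\sum_lc_{a,l}t^l$, the $k$-th derivative is

$$
P_k(\delta)=\sum_a\sum_{l=1}^k\frac{k!}{l!}\,c_{a,k-l}\,\delta_a^l. \tag{5}
$$

Its part of degree $k$ is $\sum_ag_a(0)\delta_a^k$. Cauchy's estimate on the unit circle gives $|c_{a,l}|\le2$.

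### B.2 Proof of Theorem 2: Upper Bounds

**Step 1. Concentration.** Fix $s,i,u$, and let $\widehat g_a$ be the sample version of $g_a$. Since $\widehat\Psi=\sum_a[\widehat g_a(t)e^{t\delta_a}-\widehat g_a(0)]$ and $|\delta_a|\le2B$,

$$
\sup_{f\in\mathcal F,\,|t|\le\Lambda}|\widehat\Psi-\Psi|\le2e^{2B\Lambda}\sum_a\sup_{|t|\le\Lambda}|\widehat g_a(t)-g_a(t)|.
$$

By Cauchy's formula, each supremum on the right is at most twice the average of $|\widehat g_a-g_a|$ over the circle $|t|=2\Lambda$. Set $q=4/\beta$. On that circle,

$$
\|e^{t\,u\cdot\varepsilon-t^2/2}\|_{L^q}\le e^{q|t|^2/2}=T^{\beta/2}.
$$

The Marcinkiewicz–Zygmund inequality gives $\|\widehat g_a(t)-g_a(t)\|_{L^q}\le CT^{-1/2+\beta/2}$ there. By Minkowski's and Markov's inequalities and a union bound, the event

$$
|\widehat\Psi_{s,i,u}(f,t)-\Psi_{s,i,u}(f,t)|\le T^{-\kappa}\quad\text{for all } s,\ i,\ u\in\mathcal U,\ f\in\mathcal F,\ |t|\le\Lambda
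$$

fails with probability at most $C(e^{2B\Lambda}T^{-\beta/2})^q=Ce^{2B\sqrt{\log T}}T^{-2}\le C/T$. On this event $f_s^*\in\mathcal C_s$, and every $f\in\mathcal C_s$ satisfies $|\Psi_{s,i,u}(f,t)|\le2T^{-\kappa}$ for $|t|\le\Lambda$.

**Step 2. Covering.** Work on this event, and take $T$ large enough that $\Lambda\ge1$ and $2T^{-\kappa}\le e^{-\Lambda}$. Continue the farthest-point rule for one more step. The distances selected by the rule are nonincreasing, so

$$
\min_{j\le N}\|f_s^j-f_s^*\|\le\operatorname{sep}(f_s^1,\dots,f_s^{N+1}).
$$

For each pair of these points, choose an action at which their distance is attained. Apply Lemma 10 to the resulting differences. It gives $u\in\mathcal U$ such that the vectors $\delta^j=(u\cdot(f^*_{s,a}-f^j_{s,a}))_a$ have separation at least $c\operatorname{sep}(f_s^1,\dots,f_s^{N+1})$.

By Cauchy's estimate, the polynomials (5) with $k\le K$ have absolute value at most $2K!\,T^{-\kappa}$ at every $\delta^j$, for every $i$. If $N=N_{\rm poly}$, Lemma 7 with $\Omega=\Omega_s$ bounds the separation by $CT^{-\kappa/N}$. If $N=(K-1)!$, Lemma 8 with $i=1$ bounds it by $C/\sqrt{\log T}$.

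**Step 3. Planning.** Some model in Phase 2 is therefore uniformly within $\zeta$ of $F^*$, where $\zeta$ is a constant times the bound in Step 2. For any policy and initial state, the trajectory laws under the two models have Kullback–Leibler divergence at most $H\zeta^2/2$. By Pinsker's inequality, the two values differ by at most $H^{3/2}\zeta/2$. The optimal policy of the estimated model thus has suboptimality at most $H^{3/2}\zeta$. The failure event contributes at most $CH/T$. ∎

### B.3 Proof of Theorem 2: Lower Bounds

Take the cells to be slabs with nonempty interior, and let the initial distribution give each mass $1/S$. Then $\mathbb P(X\in\mathcal X_s)\ge1/(HS)$. Let $Z$ be uniform on $[r]$, with $\psi=(1,\mathbf 1\{z=2\},\dots,\mathbf 1\{z=r\},0,\dots,0)$.

Our transition functions vanish outside the first coordinate. Our behavior policies use only the cell, the instrument and the first coordinate of the confounder. The other coordinates carry no information, so we write $f_{s,a}$, $\varepsilon$ and $X'$ for first coordinates.

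**Lemma 9 (Reduction).** *Consider $J>L$ such models satisfying Assumptions 1 and 2. Suppose that their data laws are all within total variation distance $1/(2J)$ of one law. Suppose also that, for each pair of models, some contrast $\Phi(f_{s,a})-\Phi(f_{s,b})$ differs between them by at least $\zeta$. Then $\mathcal E_T(L)\ge\zeta/(64J)$.*

**A construction for (i) and (iii).** Fix a smooth function $\rho\not\equiv0$ supported in $[-1,1]$, with $0\le\rho\le\gamma(2)/2$. In a given cell, choose $f_1,\dots,f_m\in[-1,1]$ and set $f_a=0$ for $a>m$. Define the behavior policy as follows.

- If $z=i\ge2$, play action $m+i-1$.
- If $z=1$, play each $a\le m$ with probability $\rho(\varepsilon+f_a)/(m\gamma(\varepsilon))$, and play $K$ otherwise.

The probabilities for $a\le m$ sum to at most $1/2$. Given the state and $Z=1$, the density of $(A,X')$ at $(a,y)$ is

$$
\frac{\rho(y)}m\quad(a\le m),\qquad\quad\gamma(y)-\frac1m\sum_{b\le m}\rho(y+f_b)\quad(a=K). \tag{6}
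$$

Given $Z\ge2$, the law of $(A,X')$ does not depend on $f$. The matrix $\Omega_s$ is $\mathbb P(X\in\mathcal X_s)$ times a fixed matrix. That matrix has a positive first row, and its rows $2,\dots,r$ are positive multiples of distinct coordinate vectors indexed by actions above $m$. It therefore has rank $r$, and Assumption 2 holds for small enough $\mu_0$.

**Part (i).** In each cell choose a permutation $\tau_s$ of $[m]$, and set $f_{s,a}=\tau_s(a)/m$ for $a\le m$. By (6), all $(m!)^S$ models have the same observed law. Two different permutations order some pair of actions oppositely. The corresponding contrasts differ by at least $\gamma(1)/m$, and Lemma 9 applies.

**Part (iii).** In every cell set $f_a=w\cos(\vartheta+2\pi a/m)$ for $a\le m$, where $0<w\le1$ and $\vartheta\in\{0,\pi/L,\dots,\pi\}$. For $k<m$, the sum $\sum_{a\le m}f_a^k$ does not depend on $\vartheta$. By Taylor's theorem, the densities (6) for different $\vartheta$ differ by at most $Cw^m$. They differ only where $a=K$ and $|y|\le2$, and there they are at least $\gamma(2)/2$.

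One transition therefore contributes divergence at most $Cw^{2m}$. A data point is a randomly chosen step of an observed trajectory, so the whole sample has divergence at most $CHTw^{2m}$. The contrast between actions $m$ and $K$ is $\Phi(w\cos\vartheta)-1/2$, which differs between models by at least $cw$. Take $w$ to be a small constant times $T^{-1/(2m)}$. Pinsker's inequality and Lemma 9 with $J=L+1$ give the bound.

**Part (ii).** Here $r=1$, and we permute all $K$ actions. Set $w=(\log T)^{-1/2}$. Poisson summation gives

$$
\theta(y):=w\sum_{k\in\mathbb Z}\gamma(y+kw)=1+2\sum_{k\ge1}e^{-2\pi^2k^2/w^2}\cos(2\pi ky/w).
$$

Let $\widetilde\gamma=\gamma/\theta$. Since $\theta$ has period $w$,

$$
\sum_{k\in\mathbb Z}\widetilde\gamma(y+kw)=1/w\quad\text{for every } y. \tag{7}
$$

Thus $\widetilde\gamma$ is a probability density, at total variation distance $O(T^{-2\pi^2})$ from $\gamma$. As $T\to\infty$, the functions $\theta-1$, $\theta'$ and $\theta''$ tend to zero uniformly. For large $T$, the even function $\widetilde\gamma$ is therefore log-concave, and so nonincreasing in $|y|$. Define

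$$
\widetilde\rho(y)=K\sum_{k\ge0}\big[\widetilde\gamma(y-kw)-\widetilde\gamma(y-kw-w/K)\big].
$$

If $y\le w/(2K)$, every term is nonnegative. If $y>w/(2K)$, every omitted term with $k<0$ is nonpositive, while the sum over all $k\in\mathbb Z$ is zero by (7). In both cases $\widetilde\rho(y)\ge0$. Telescoping gives

$$
\frac1K\sum_{j=0}^{K-1}\widetilde\rho(y-jw/K)=\widetilde\gamma(y), \tag{8}
$$

so $\widetilde\rho$ is a probability density.

In each cell choose a bijection $\tau_s:[K]\to\{0,\dots,K-1\}$ and set $f_{s,a}=-w\tau_s(a)/K$. Play action $a$ with probability $\widetilde\rho(\varepsilon+f_{s,a})/(K\widetilde\gamma(\varepsilon))$. These probabilities sum to one by (8).

If $\varepsilon$ had density $\widetilde\gamma$, then $(A,X')$ would have density $\widetilde\rho(y)/K$ at every state, whatever the bijections. Under the actual density $\gamma$, each transition is within $O(T^{-2\pi^2})$ of this law. Hence each action has conditional probability at least $1/(2K)$ for large $T$, which gives Assumption 2. Coupling the transitions shows that all $(K!)^S$ data laws are within $O(HT^{1-2\pi^2})$ of one law. As in part (i), any two models differ in some contrast by at least $\gamma(1)w/K$. Lemma 9 completes the proof. ∎

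### B.4 Proof of Theorem 5

Fix regular conditional laws given $X$. Let $\mathcal L(x)$ be the set of $f\in(\mathbb R^d)^K$ for which, given $X=x$, the vector $X'-f_A$ is $\mathcal N(0,I_d)$ and independent of $Z$. By (2), every compatible $F$, including $F^*$, satisfies $F(x,\cdot)\in\mathcal L(x)$ almost everywhere.

Fix $x$ at which the hypotheses hold and $F^*(x,\cdot)\in\mathcal L(x)$. Suppose that $\mathcal L(x)$ contains $N_{\rm id}+1$ distinct points. Choose $u$ so that their projections remain distinct. The proof of Proposition 1 applies with conditional expectations in place of expectations over a cell, and (3) vanishes identically at each point. Choose $\mu$ small and $M$ large enough for this finite configuration. If $r\ge2$, Lemma 7 with $\eta=0$ gives a contradiction. If $r=1$, Lemma 8 with $\Lambda\to\infty$ does. This proves (i).

For (ii), use the construction for Theorem 2(i) with $S=1$.

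For (iii), take any finite family of compatible matrices. There is a set of states of full measure on which the conclusion of (i) holds for all of them. The features at these states span $\mathbb R^{d_\phi}$, so we may choose a basis $\phi(x_j,a_j)$, $j\in[d_\phi]$, from among them. Each vector $W\phi(x_j,a_j)$ takes at most $N_{\rm id}$ values in the family, and these vectors determine $W$. ∎

## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 7

**Step 1. Blocks of actions.** Let $\mathcal V$ be the row space of $\Omega$. Call a subset of $[K]$ admissible if it is the support of a nonnegative vector in $\mathcal V$. Both $\varnothing$ and $[K]$ are admissible. Choose a maximal chain of admissible sets

$$
\varnothing=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_\ell=[K],
$$

with corresponding vectors $q^0=0,q^1,\dots,q^\ell$.

We claim that $\ell\ge r$. Let $\mathcal V_j$ consist of the vectors of $\mathcal V$ supported in $I_j$, and take $v\in\mathcal V_j$. Choose $\lambda$ so that $v-\lambda q^j$ is nonnegative on $I_j\setminus I_{j-1}$ and vanishes somewhere on that set. Adding a large multiple of $q^{j-1}$ gives a nonnegative vector whose support contains $I_{j-1}$ and is strictly contained in $I_j$. By maximality, this support is $I_{j-1}$. Hence $\mathcal V_j=\mathcal V_{j-1}+\mathbb Rq^j$, and $r\le\dim\mathcal V\le\ell$.

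**Step 2. The leading forms.** Let $\mathcal I\subset\mathbb R[\delta]$ be the ideal generated by the forms $\sum_a\Omega_{ia}\delta_a^k$ for $i\in[n]$ and $k\in[K]$. Put $k_j=|I_j\setminus I_{j-1}|$. The ideal contains the $K$ forms

$$
\sum_aq_a^j\delta_a^k,\qquad j\in[\ell],\ k\in[k_j].
$$

Their only common complex zero is the origin. Indeed, suppose that a common zero vanishes on $I_{j-1}$. Group the coordinates in $I_j\setminus I_{j-1}$ by their distinct nonzero values. There are at most $k_j$ groups, so the Vandermonde determinant forces the total $q^j$-weight of each group to vanish. These weights are positive, so there are no groups. Induction on $j$ proves the claim.

Bézout's theorem states that $K$ forms in $K$ variables with no nonzero common complex zero generate an ideal whose quotient has dimension equal to the product of their degrees. Using $a!\,b!\le(a+b-1)!$ for $a,b\ge1$, we obtain

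$$
\dim\mathbb R[\delta]/\mathcal I\le\prod_jk_j!\le(K+1-\ell)!\le N.
$$

**Step 3. Uniform reduction.** Choose a monomial basis of this quotient, and let $E$ be the span of its members of degree at most $N$. Every polynomial of degree at most $N$ can be written as

$$
\chi_0+\sum_{i,k}\chi_{ik}P_{ik},\qquad\chi_0\in E,\quad\deg\chi_{ik}\le N-k, \tag{9}
$$

where $\chi_{ik}=0$ if $k>N$. To see this, reduce the top homogeneous part modulo the homogeneous ideal $\mathcal I$, replace each generator by $P_{ik}$, and induct on the degree.

Thus (9) defines a surjective linear map between finite-dimensional spaces. With $E$ fixed, it has right inverses of bounded norm for all nearby coefficients of the $P_{ik}$. The coefficients allowed by the lemma form a compact set. A finite cover therefore provides, for every allowed system, a space $E$ of dimension at most $N$ and a linear right inverse of norm at most $C$.

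**Step 4. Interpolation.** We may assume that the separation, written $\operatorname{sep}$, is positive. By Lemma 10, there is a unit vector $v$ such that the numbers $v\cdot\delta^j$ are at least $c\operatorname{sep}$ apart. Apply the right inverse to $1,v\cdot\delta,\dots,(v\cdot\delta)^N$. Their $N+1$ components in $E$ are linearly dependent. Hence some univariate polynomial $\varphi$, of degree at most $N$ and with coefficient vector of norm one, satisfies

$$
\varphi(v\cdot\delta)=\sum_{i,k}\chi_{ik}(\delta)P_{ik}(\delta),
$$

where the $\chi_{ik}$ have coefficients bounded by $C$. It follows that $|\varphi(v\cdot\delta^j)|\le C\eta$ for all $j$. Lagrange interpolation at these $N+1$ bounded nodes gives $1\le C\eta/\operatorname{sep}^N$. ∎

### C.2 Proof of Lemma 8

Suppose that the lemma fails. Then there is a sequence of configurations satisfying its hypotheses, with fixed $K,\mu,M$, along which $\Lambda\operatorname{sep}\to\infty$. We suppress the sequence index. Since $\operatorname{sep}\le2M$, we have $\Lambda\to\infty$, and eventually $\operatorname{sep}\ge1/\Lambda$.

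**Step 1. Some minor is not too small.** Note that $N+1\ge K$. For each $K$-element set $\mathcal J\subseteq\{0,\dots,N\}$, let

$$
D_{\mathcal J}(t)=\det\big(e^{t\delta_a^j}\big)_{j\in\mathcal J,\,a\in[K]}.
$$

With $P_k$ as in (5), define

$$
\Gamma=\sum_{j=0}^N\sum_{k=1}^K|P_k(\delta^j)|+\sum_{\mathcal J}\sum_{0\le l<K!}|D_{\mathcal J}^{(l)}(0)|.
$$

Regard $\Gamma$ as a function of free variables $\delta^j\in[-M,M]^K$ and $c_{a,l}\in[-2,2]$, $0\le l<K$, subject to $c_{a,0}\ge\mu$. Both $\Gamma$ and $\operatorname{sep}$ are continuous semialgebraic functions on this compact semialgebraic set.

We claim that $\Gamma=0$ implies $\operatorname{sep}=0$. Each $D_{\mathcal J}$ is a signed sum of $K!$ exponentials, so it solves a constant-coefficient linear differential equation of order $K!$. If $\Gamma=0$, all these minors therefore vanish identically. The columns of $(e^{t\delta_a^j})$ are then dependent over the field of real formal Laurent series. After multiplying by a power of $t$, we obtain a vector $v(t)$ of real formal power series with

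$$
v(0)\ne0,\qquad\sum_av_a(t)e^{t\delta_a^j}=0\quad\text{for every } j.
$$

The constant term gives $\sum_av_a(0)=0$. Hence $v(0)$ is linearly independent of the positive vector $(c_{a,0})_a$. The coefficient of $t^k$, multiplied by $k!$, is a polynomial equation satisfied by every $\delta^j$, with leading form $\sum_av_a(0)\delta_a^k$. Together with $P_k(\delta^j)=0$, these equations meet the hypotheses of Lemma 7 with $r=2$, $\eta=0$ and suitable constants. Since $N=(K-1)!$, the claim follows.

The Łojasiewicz inequality (Lemma 12) now gives $\operatorname{sep}^\alpha\le C\Gamma$ for a fixed integer $\alpha$. Along our sequence, (4) and Cauchy's estimate give $|P_k(\delta^j)|\le k!\,e^{-\Lambda}$. After passing to a subsequence, there are therefore fixed $\mathcal J$ and $l<K!$ with

$$
|D_{\mathcal J}^{(l)}(0)|\ge c\Lambda^{-\alpha}. \tag{10}
$$

**Step 2. Rescaling.** Let $\Delta=\max_j\|\delta^j\|$. Then $\operatorname{sep}/2\le\Delta\le M$, so $\Lambda\Delta\to\infty$. Set

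$$
\widetilde\delta^j=\delta^j/\Delta,\qquad G_a(t)=g_a(t/\Delta),\qquad U(t)=D_{\mathcal J}(t/\Delta).
$$

Let $p$ be the constant $\sum_ag_a$. Uniformly on each compact subset of $\mathbb C$, (4) gives

$$
\sum_aG_a(t)e^{t\widetilde\delta_a^j}=p+O(e^{-\Lambda}). \tag{11}
$$

Let $U_a$ be the determinant $U$ with every entry of column $a$ replaced by $p$. Cramer's rule gives, again uniformly on compact sets,

$$
UG_a=U_a+O(e^{-\Lambda}). \tag{12}
$$

**Step 3. Passing to the limit.** Each of $U,U_1,\dots,U_K$ solves an equation $\prod_{i=1}^{K!}(\partial_t-\lambda_i)y=0$ with all $\lambda_i\in[-K,K]$. Let $\nu$ be the largest absolute value of their derivatives at zero of orders $0,\dots,K!-1$. By (10) and $\Delta\le M$, we have $\nu\ge c\Lambda^{-\alpha}$. Thus $e^{-\Lambda}/\nu\to0$.

Pass to a subsequence along which the $\lambda_i$, the initial values divided by $\nu$, and the $\widetilde\delta^j$ all converge. Solutions of these equations depend continuously on their coefficients and initial values. Hence $U/\nu\to Y$ and $U_a/\nu\to Y_a$ locally uniformly on $\mathbb C$. The limits are exponential polynomials with real exponents, and they are not all zero. Since $|G_a|\le1$ on $\mathbb R$, (12) gives $|Y_a|\le|Y|$ on $\mathbb R$. Therefore $Y\not\equiv0$.

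On every circle about the origin that avoids the zeros of $Y$, (12) shows that $G_a\to Y_a/Y$ uniformly. By the maximum principle, $G_a$ converges locally uniformly on $\mathbb C$. Its limit is entire, equals $Y_a/Y$, and is bounded on $\mathbb R$. By Lemma 11, the limit is a constant $p_a$. Evaluating at zero gives $p_a\ge\mu$.

Let $\bar\delta^j$ be the limit of $\widetilde\delta^j$. By (11), the function $\sum_ap_ae^{t\bar\delta_a^j}$ is constant. Its second derivative at zero gives $\sum_ap_a(\bar\delta_a^j)^2=0$, so every $\bar\delta^j$ vanishes. This contradicts $\max_j\|\bar\delta^j\|=1$. ∎

### C.3 Proof of Lemma 9

Let $R_2(x,a)$ equal $1/8$ when the first coordinate of $x$ is positive, and zero otherwise. Let all later rewards vanish. The value of taking action $a$ first, from $x\in\mathcal X_s$, is then $R_1(x,a)+\Phi(f_{s,a})/8$.

For each pair of models, take $s,a,b$ as in the hypothesis, and let $\lambda,\lambda'$ be the two contrasts divided by $8$. Reserve a ball in $\mathcal X_s$ for this pair, with different pairs receiving disjoint balls. On that ball set

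$$
R_1(x,a)=\tfrac12,\qquad R_1(x,b)=\tfrac12+\tfrac12(\lambda+\lambda').
$$

Set all remaining values of $R_1$ to zero. On the ball, $a$ is optimal in one model and $b$ in the other. In either model, every action other than the optimal one loses at least $\zeta/16$. Any policy thus has suboptimality at least $\zeta/32$ in one of the two models.

It follows that a policy has suboptimality below $\zeta/32$ in at most one of the $J$ models. Every list of $L<J$ policies therefore misses some model. Under the common reference law, some fixed model is missed with probability at least $1/J$. Under its own data law, that model is missed with probability at least $1/(2J)$. ∎

## Appendix D. Supporting Lemmas

**Lemma 10 (Directions).** *For all $n,p\ge1$ there is $c>0$ with the following property. Given at most $n$ vectors $v_i\in\mathbb R^p$, some unit vector $u$ in a direction $(1,j,\dots,j^{p-1})$, $j\in[np]$, satisfies $|u\cdot v_i|\ge c\|v_i\|_2$ for every $i$.*

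*Proof.* A nonzero vector is orthogonal to at most $p-1$ of these directions. Thus $\max_u\min_i|u\cdot v_i|$ is positive for every $n$-tuple of unit vectors. By continuity and compactness, it has a positive minimum. ∎

**Lemma 11 (Entire quotients).** *Let $Y\not\equiv0$ and $\widetilde Y$ be finite sums of terms $b\,t^ke^{\lambda t}$, with $b\in\mathbb C$, integers $k\ge0$ and real $\lambda$. If $G=\widetilde Y/Y$ is entire and bounded on $\mathbb R$, then $G$ is constant.*

*Proof.* We may assume that $\widetilde Y\not\equiv0$. As $|t|\to\infty$ in the sector $|\arg t|\le\pi/4$, each sum is uniformly asymptotic to its term with the largest exponent and, among those, the largest power. Hence $G(t)\sim b\,t^ke^{\lambda t}$ there, for some $b\ne0$, integer $k$ and real $\lambda$. Boundedness on the positive axis forces either $\lambda<0$, or $\lambda=0$ and $k\le0$. So $G$ is bounded in this sector. The same argument applies to the opposite sector.

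An entire quotient of entire functions of order at most one has order at most one. By the Phragmén–Lindelöf principle, a function of order less than two that is bounded on the sides of a right-angled sector is bounded inside it. Both facts are in Levin (1980, Chapter I). Thus $G$ is also bounded in the two remaining sectors, and Liouville's theorem applies. ∎

**Lemma 12 (Łojasiewicz inequality; Bochnak et al., 1998, Corollary 2.6.7).** *Let $\Gamma_1,\Gamma_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $\Gamma_2$ vanishes wherever $\Gamma_1$ does, then $|\Gamma_2|^\alpha\le C|\Gamma_1|$ for some positive integer $\alpha$ and constant $C$.*
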